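\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[textwidth=6in,textheight=9in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Optimal rates for curve and surface fitting\\ with an unknown parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a closed embedded $d$-dimensional manifold of class $C^s$, $s\ge2$, to $N$ evenly spread points that are arranged in a grid or a sequence and carry independent centered noise of a fixed level. No parameter values are given. The exact points are only assumed to be a H\"older function of their indices, which need not be one-to-one. We determine the minimax Hausdorff error up to constant factors. For a grid with H\"older exponent $\beta\in(0,1]$ and Gaussian noise of known variance, it is the regression rate $(\log N/N)^{s/(2s+d)}$ if $\beta\ge d/(2s+d-2)$, and it is $N^{-s\beta/(2\beta+d)}(\log N)^{-s(\beta+d)/(2\beta+d)}$ otherwise. If only a bound on the noise variance is known, exactly one further term, $N^{-2\beta/d}$, appears. A moment method attains these rates with only a lower bound on $\beta$ as information about the parametrization. For plane curves and for surfaces in space, linear fits with parameters fixed in advance cannot do better than $N^{-2\beta/(4\beta+d)}$.
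\end{abstract}

\section{Introduction}

A curve or a surface is usually fitted to measured points in two stages. Each point is first given a parameter value, and a linear least-squares problem is then solved for the control points of a spline. Progressive iterative methods such as LSPIA \cite{DL} and its randomized version RPIA \cite{WL} carry out the second stage. Cen, Zhang and Zhong \cite{CZZ} recently adapted RPIA to noisy data. They add a Tikhonov penalty, bound the mean square error for independent noise of finite variance, and propose a choice of the regularization parameter that needs no prior information.

Their analysis treats the design matrix as given, so one piece of prior information remains: the parameter values. For exact data these can be replaced by chord lengths \cite{Floater}. When the noise exceeds the spacing of the points, as in the curve examples of \cite{CZZ}, the observed chords mainly measure the noise. Parameter correction \cite{Hoschek,WPL,RJ} is the standard remedy, but we know of no optimal error bound for it. The underlying question is how accurately a shape can be recovered at all when the points are indexed but not parametrized.

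Two extreme cases are understood. If the parameter values of a $C^s$ parametrization are known, the problem is one of regression, and the optimal uniform error is $(\log N/N)^{s/(2s+d)}$ \cite{Stone}. If the points form an unordered cloud with Gaussian noise of a fixed level, the problem is one of deconvolution, and only logarithmic accuracy is possible \cite{FT,GPVW}; see also \cite{FILN}. Polynomial rates for clouds have been obtained when the noise vanishes with $N$ or has a special geometry \cite{AL,AS}. The data of geometric design lie between the two extremes.

We solve the intermediate problem for closed embedded $C^s$ manifolds, evenly spread points and a fixed noise level $\sigma$. The points form an $r$-dimensional array, with $r=d$ for a grid and $r=1$ for a scan. Their exact positions satisfy $|q_i-q_j|\lesssim\eta|i-j|^\beta$, where $\eta$ is polynomially small in $N$; the precise range is \eqref{range}. Put
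\begin{equation}\label{scales}
h_0=\Big(\frac{\sigma^2\log N}{N}\Big)^{\frac1{2s+d}},\quad
\delta=(\sigma^{2\beta}\eta^r)^{\frac1{2\beta+r}},\quad
\gamma=\frac{\beta+r}{2\beta+r},\quad
h_*=h_0+\frac{\delta}{\log^{\gamma}(\ee+\delta/h_0)} .
\end{equation}
Our results are the following.
\begin{enumerate}
\item For Gaussian noise of known variance, the minimax Hausdorff error is of order $h_*^s$. The regression rate $h_0^s$ can therefore be attained if and only if $\delta=O(h_0)$. The order is exact, with its logarithm, on both sides of this threshold and across it.
\item For independent centered noise of unknown distribution and variance at most $\sigma^2$, the minimax error is of order $h_*^s+\eta^2$. No higher moments are needed.
\item Both rates are attained by a method that uses the smoothness class and $\sigma$, but not the values of $\beta$ and $\eta$.
\item For plane curves and surfaces in space, every fixed linear fit has worst-case error at least of order $(\sigma^{2\beta}\eta^r)^{2/(4\beta+r)}$. This applies to the limit of regularized RPIA with any parameters, knots and penalty fixed in advance. On grids it is worse than the minimax rate by a power of $N$, unless $(s,\beta)=(2,1)$.
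\end{enumerate}

The length $\delta$ is the accuracy with which local averaging locates a single point, and curvature pulls such averages off the manifold by about $\delta^2$. The Gaussian result says that this bias can be removed to order $\delta^s$, and that details smaller than $\delta$ by a power of a logarithm can still be resolved.

Several of our tools have a history. Grouping and corrected moments are classical for errors-in-variables models \cite{Wald,CS}, blossoms come from geometric design \cite{Ramshaw}, and polynomial patches are used for manifolds in \cite{AL}. Unbiased estimation of a polynomial approximation, after a preliminary test, is taken from the theory of nonsmooth functionals \cite{LNS,CL,HJM}. Those papers work at a single scale, and we use all dyadic scales at once to obtain the exact logarithm. We also use truncated means \cite{BCL} and Lepski's comparison rule \cite{Lepski}. Two opposite cosine waves and an expansion in odd powers appear in the lower bound of \cite{GPVW} for independent points; here the waves must be hidden from an array with a prescribed modulus of continuity. The term $\eta^2$ is related to the effect of a rough mean on variance estimation \cite{WBCL}.

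Section 2 states the problem, Section 3 describes the method, and Section 4 proves its error bound. Section 5 contains the lower bounds. Section 6 removes the knowledge of $\beta$ and $\eta$ and states the main theorem. Section 7 specializes it to curves and surfaces, and Section 8 discusses its limits.

\section{The fitting problem}

Fix integers $1\le d<D$ and $r\in\{1,d\}$, a real number $s\ge2$, and put $k=\lceil s\rceil-1$. By $C^s$ we mean the H\"older class $C^{k,s-k}$. Fix also $0<\epsilon<1$, a constant $L$ that is sufficiently large in terms of $d,D,s$, and a noise level $0<\sigma\le L$. We observe
\begin{equation}\label{model}
y_j=q_j+e_j\in\R^D,\qquad j\in\{0,\dots,m-1\}^r,\qquad N=m^r,
\end{equation}
where the $q_j$ are unknown deterministic points of an unknown manifold $M$. Distances between indices are taken in the maximum norm.

\begin{assumption}\label{A1}
$M\subset B(0,L)$ is a compact $d$-dimensional submanifold without boundary. For each $p\in M$, it coincides in $B(p,1/L)$ with the graph of a map $g_p$ over the tangent plane at $p$, and $\|g_p\|_{C^s}\le L$.
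\end{assumption}

\begin{assumption}\label{A2}
For all $i,j$ we have $|q_i-q_j|\le L\eta|i-j|^\beta$. For all $p\in M$ and $L\eta\le\rho\le1$,
\[
L^{-1}N\rho^d\le\#\{j:|q_j-p|\le\rho\}\le LN\rho^d .
\]
\end{assumption}

Throughout the paper,
\begin{equation}\label{range}
\epsilon\le\beta\le1,\qquad N^{-1/(d-r+r/\beta)}\le\eta\le N^{-\epsilon}.
\end{equation}
There are two main examples. For a \emph{grid}, $r=d$ and $\eta=m^{-\beta}$, so that $q_j$ is the value at $j/m$ of an unknown $\beta$-H\"older map. For a \emph{scan}, $r=\beta=1$, and a probe moves over $M$ along an unknown path with steps $O(\eta)$, where $\eta\ge N^{-1/d}$.

The noise vectors $e_j$ are independent, and we consider two models.
\begin{itemize}
\item[(G)] Each $e_j$ is Gaussian with mean zero and covariance $\sigma^2I$. We put $\vartheta=0$.
\item[(V)] Each $e_j$ has mean zero and coordinates of variance at most $\sigma^2$. Its law is unknown and may depend on $j$. We put $\vartheta=\eta^2$.
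\end{itemize}
With $d_H$ denoting the Hausdorff distance, the minimax error is
\[
\mathcal R=\inf_{\widehat M}\ \sup\ \E\,d_H(\widehat M,M).
\]
The supremum is over all $M$ and $(q_j)$ satisfying Assumptions \ref{A1} and \ref{A2}, and in model (V) also over the noise laws.

Constants $c,C$, including those implicit in $\asymp$, depend only on $d,D,s,L,\epsilon$. All statements are for $N\ge N_0$, where $N_0$ may also depend on $\sigma$. Put $\epsilon'=\epsilon/(4s+2d)$ and $h_{\max}=N^{-\epsilon'}$. From \eqref{scales} and \eqref{range},
\begin{equation}\label{basic}
\delta\le CN^{-\epsilon/3},\qquad \delta/\eta\ge N^{\epsilon^2/(2+d)},\qquad h_*\ge\delta/\log N,\qquad h_*+\eta^{2/s}=o(h_{\max}).
\end{equation}

\section{The moment fitting method}

The method does not assign a parameter to any point. For each location $x$ it estimates the moments of a signed measure that is carried by the exact points and concentrated within distance $O(h)$ of $x$. Since this measure lies on $M$, it nearly annihilates the local equation of $M$, wherever the individual points may be. Patches are fitted to these relations.

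The positive constants $c_0,C_*,C_3,R$ below are fixed in Section 4. Let the resolution $h$ satisfy $C_*h_0\le h\le h_{\max}$.

\subsection{Blocks and classes}

Define
\begin{gather*}
\Lambda=\lfloor c_0\log(h/h_0)\rfloor,\qquad J=\lceil\Lambda^{1/3}\rceil,\qquad k_0=100\Lambda,\\
k_l=\lceil6\Lambda2^{-\epsilon l}\rceil+J\quad(1\le l\le J),\qquad n=k+500\Lambda+\sum_{l=0}^Jk_l .
\end{gather*}
Let $b$ be the least multiple of $n2^J$ with $b^r\ge4Dn\sigma^2/(\Lambda h)^2$. Since $n2^J=N^{o(1)}$,
\begin{equation}\label{sizes}
n\le C\Lambda,\qquad \sum_{l=1}^Jl\,k_l\le C\Lambda,\qquad b^r\le\frac{C\sigma^2}{\Lambda h^2},\qquad b\le m .
\end{equation}

Cover $\{0,\dots,m-1\}$ by consecutive intervals of $b$ indices, moving the last one back so that it ends at $m-1$. The products of $r$ such intervals are the \emph{blocks}. They cover the array and fall into at most $2^r$ families of pairwise disjoint blocks. Bisecting a block $B$ in all directions $J$ times gives $2^{rJ}$ \emph{leaves}. Each leaf $I$ determines a chain of cubes $B=I_0\supset I_1\supset\dots\supset I_J=I$.

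Within $B$, the \emph{class} of an index $j$ is the residue of $j_1-\min_{i\in B}i_1$ modulo $n$. Different classes are independent and nearly identical copies of the block. We reserve the classes $0,\dots,k-1$ for moments, $500\Lambda$ further classes for a test, and $k_l$ further classes $\nu(l,1),\dots,\nu(l,k_l)$ for each level $l=0,\dots,J$. Let $\bar y_\nu(I_l)$ be the mean of the observations of class $\nu$ in $I_l$.

\subsection{Weights}

The \emph{centers} are the points $x\in(h/\sqrt D)\Z^D\cap B(0,L+1)$. Every point of $M$ is within $h/2$ of a center. For a center $x$ and a leaf $I$, put
\[
\hat a_{0,\nu}=\frac{\bar y_\nu(B)-x}{h},\qquad
\hat a_{l,\nu}=\frac{\bar y_\nu(I_l)-\bar y_\nu(I_{l-1})}{h}\quad(1\le l\le J).
\]
Set $\chi_B=1$ if $|\hat a_{0,\nu}|\le4\Lambda$ for at least half of the test classes, and $\chi_B=0$ otherwise.

Fix a smooth even probability density $\varphi$ on $\R^D$ supported in $B(0,1/2)$. Let $\kappa=4\varphi*\varphi$ and $K(v)=\int\kappa(\omega)\ee^{\ii\omega\cdot v}d\omega$. Then $K$ is a nonnegative Schwartz function, and $K\ge1$ on the unit ball. The weight of $I$ is the real number
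\begin{equation}\label{weight}
\widehat W_I=\chi_B\int\kappa(\omega)\prod_{l=0}^J\widehat E_l(\omega)\,d\omega,\qquad
\widehat E_l(\omega)=\sum_{u=0}^{k_l}\frac1{u!}\prod_{t=1}^u\big(\ii\,\omega\cdot\hat a_{l,\nu(l,t)}\big).
\end{equation}

\subsection{Local moments}

At the center $x$ we use the following basis of the polynomials of degree at most $k$ on $\R^D$:
\[
G_0(q)=h,\qquad G_\alpha(q)=(q-x)^\alpha\quad(1\le|\alpha|\le k).
\]
The blossom $\mathbf G$ of such a polynomial $G$ is the symmetric function of $k$ points that is affine in each point and equals $G$ on the diagonal. For an index $j$ of class $0$, write $j^{(i)}=j+(i,0,\dots,0)$ and define
\[
Z_j(G)=\begin{cases}\displaystyle\frac1k\sum_{i=0}^{k-1}\big(\ee^{-\sigma^2\Delta/2}G\big)(y_{j^{(i)}})&\text{in model (G)},\\[3mm]
\mathbf G(y_{j^{(0)}},\dots,y_{j^{(k-1)}})&\text{in model (V)}.\end{cases}
\]
Here $\Delta$ is the Laplacian, and the exponential series terminates. Let $[\,\cdot\,]_T$ denote clipping to $[-T,T]$, with $T=Nh^{s+d}/\log N$. Put
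\begin{equation}\label{moments}
X_B(G)=\sum_{I\text{ leaf of }B}\widehat W_I\;n\!\!\sum_{j\in I\text{ of class }0}\!\!Z_j(G),\qquad
\hat\mu_x(G_\alpha)=\frac1{Nh^d}\sum_B\,[X_B(G_\alpha)]_T .
\end{equation}
Extend $\hat\mu_x$ linearly to all polynomials of degree at most $k$, and componentwise to polynomial maps.

\subsection{Polynomial patches}

A center $x$ is \emph{accepted} if $\hat\mu_x(1)\ge c_1:=2^{-d-3}/L$. Put $H=Rh$. For an accepted center $z$, let $\mathcal A_z$ be the set of accepted centers within $3H$ of $z$. Choose a $d$-dimensional subspace $U_z$ that minimizes $\max_{x\in\mathcal A_z}\dist(x-z,U_z)$, and write points as $q=z+u+v$ with $u\in U_z$ and $v\in U_z^\perp$.

Let $\mathcal P_z$ be the set of polynomial maps $P:U_z\to U_z^\perp$ of degree at most $k$ with $|P(0)|\le H$ and with derivatives at $0$ bounded by $C_3$. With $G_P(q)=v-P(u)$, choose
\begin{equation}\label{patch}
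\widehat P_z\in\arg\min_{P\in\mathcal P_z}\ \max_{x\in\mathcal A_z}|\hat\mu_x(G_P)|,\qquad
\widehat M_h=\bigcup_{z\text{ accepted}}\{z+u+\widehat P_z(u):u\in U_z,\ |u|\le H\}.
\end{equation}
If no center is accepted, put $\widehat M_h=\{0\}$. Algorithm \ref{alg} collects the steps. Each is an explicit computation or an optimization problem of bounded size.

\begin{algorithm}
\caption{Moment fitting at resolution $h$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the data $(y_j)$, the resolution $h$, and $d,s,L,\epsilon,\sigma$.
\STATE \textbf{Output:} a union $\widehat M_h$ of polynomial patches.
\FOR{each center $x$}
\STATE Compute the weights \eqref{weight} and the moments \eqref{moments}. Accept $x$ if $\hat\mu_x(1)\ge c_1$.
\ENDFOR
\FOR{each accepted center $z$}
\STATE Compute the plane $U_z$ and the patch \eqref{patch}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis for the moment fitting method}

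In this section Assumptions \ref{A1} and \ref{A2} hold, the noise follows (G) or (V), and
\begin{equation}\label{hrange}
h^\dagger:=\max\{C_*h_*,\vartheta^{1/s}\}\le h\le h_{\max}.
\end{equation}
The proofs produce constants $\Lambda_0$ and $C_1$ that do not depend on $c_0$ or $C_*$. We choose first $c_0$ small and then $C_*$ large, so that
\begin{equation}\label{tuning}
\ee^{C_1\Lambda}\sigma^2\log N\le Nh^{2s+d},\qquad 2Ln\eta\le\ee^{-18\Lambda}h,\qquad \Lambda\ge\Lambda_0,\qquad 2L\eta b^\beta\le\Lambda h .
\end{equation}
Let us check that this is possible. The first inequality holds if $c_0C_1\le1$. The second follows for small $c_0$ from \eqref{basic} and $\Lambda\le c_0\log N$. The third follows from $h\ge C_*h_0$. For large $C_*$ we also have $h/h_0\ge(\ee+\delta/h_0)^{1/2}$. Hence $\Lambda\ge\frac14c_0\log(\ee+\delta/h_0)$ and $h\Lambda^\gamma\ge\frac14c_0C_*\delta$. By \eqref{sizes},
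\[
2L\eta b^\beta\le C\Lambda h\,\big(\delta/(h\Lambda^\gamma)\big)^{(2\beta+r)/r},
\]
which gives the fourth inequality.

Fix a center $x$. Write $v_j=(q_j-x)/h$, $\br v=1+|v|$, $s'=s+d+1$, $\pi_B=\E\chi_B$ and $W_I=\E\widehat W_I$. The exact points of a block may be spread over a distance of order $\Lambda h$. The first lemma shows that the mean weights nevertheless localize at the scale $h$.

\begin{lemma}\label{Lweight}
For every leaf $I$ of a block $B$ and every $j\in I$,
\[
|W_I-\pi_BK(v_j)|\le\Lambda^{-1}\br{v_j}^{-s'},\qquad \E\widehat W_I^2\le\ee^{C\Lambda}\br{v_j}^{-s'} .
\]
Moreover $\pi_B\ge1/2$ if $|v_j|\le1$.
\end{lemma}

\begin{proof}
Let $\bar q(I_l)$ be the mean of all exact points in $I_l$. Put $a_0=(\bar q(B)-x)/h$, $a_l=(\bar q(I_l)-\bar q(I_{l-1}))/h$ and $t=|a_0|/\Lambda$. By \eqref{tuning}, the exact points in $I_l$ have diameter at most $2^{-\beta l}\Lambda h/2$. Therefore
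\begin{equation}\label{al}
|a_l|\le2^{-\epsilon l}\Lambda\quad(l\ge1),\qquad \Big|v_j-\sum_{l=0}^Ja_l\Big|\le2^{-\epsilon J}\Lambda,\qquad \br{v_j}\le(t+1)\Lambda .
\end{equation}
Each class has $2^{-rl}b^r/n$ indices in $I_l$, and any two classes differ by a shift of less than $n$. Write $\|\cdot\|_2$ for the root mean square. By \eqref{tuning} and the definition of $b$,
\begin{equation}\label{ahat}
|\E\hat a_{l,\nu}-a_l|\le\frac{2Ln\eta}{h}\le\ee^{-18\Lambda},\qquad \|\hat a_{l,\nu}-\E\hat a_{l,\nu}\|_2\le2^{rl/2}\Lambda .
\end{equation}

\emph{The test.} If $|v_j|\le1$, then $|\E\hat a_{0,\nu}|\le2\Lambda$. By Chebyshev's inequality each test class fails with probability at most $1/4$, and Markov's inequality gives $\pi_B\ge1/2$. If $t>16$, each test class succeeds with probability at most $4/t^2$. Hence
\begin{equation}\label{gate}
\pi_B\le2^{500\Lambda}(4/t^2)^{250\Lambda}\le t^{-250\Lambda}\qquad(t>16).
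\end{equation}

\emph{Means.} Let $|\omega|\le1$. Suppose that $l\ge1$, or that $l=0$ and $t\le16$. Then $|a_l|\le16\Lambda$ and $k_l\ge\max\{6|a_l|,J\}$. The Taylor polynomial of degree $k_l$ of the exponential therefore approximates $\ee^{\ii\omega\cdot a_l}$ within $|a_l|^{k_l+1}/(k_l+1)!\le2^{-J}$. The factors in each term of $\widehat E_l$ are independent. By \eqref{ahat}, $\E\widehat E_l(\omega)$ differs from that Taylor polynomial by at most $\ee^{|a_l|}(\exp(\ee^{-18\Lambda})-1)\le2^{-J}$. Thus
\begin{equation}\label{Emean}
|\E\widehat E_l(\omega)-\ee^{\ii\omega\cdot a_l}|\le2^{1-J}.
\end{equation}

\emph{Second moments.} If $\|\hat a_{l,\nu}\|_2\le A$ for all $\nu$, then for every $\lambda\ge1$,
\[
\|\widehat E_l(\omega)\|_2\le\sum_{u\le k_l}\frac{A^u}{u!}\le\lambda^{k_l}\ee^{A/\lambda}.
\]
For $l\ge1$ take $A=3\cdot2^{rl/2}\Lambda$ and $\lambda=2^{rl}$. By \eqref{sizes},
\begin{equation}\label{Evar}
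\prod_{l=1}^J\|\widehat E_l(\omega)\|_2\le\exp\Big(r\sum_{l\ge1}l\,k_l+3\Lambda\sum_{l\ge1}2^{-rl/2}\Big)\le\ee^{C\Lambda}.
\end{equation}
For $l=0$ take $A=(t+2)\Lambda$. With $\lambda=1$ we get $\|\widehat E_0\|_2\le\ee^{18\Lambda}$ if $t\le16$. With $\lambda=t$ we get $\|\widehat E_0\|_2\le t^{101\Lambda}$ if $t>16$.

\emph{Conclusion.} The variables $\chi_B,\widehat E_0,\dots,\widehat E_J$ use different classes, so they are independent. If $t\le16$, then \eqref{al} and \eqref{Emean} give
\[
|W_I-\pi_BK(v_j)|\le C(J2^{-J}+2^{-\epsilon J}\Lambda)\le\Lambda^{-1}(17\Lambda)^{-s'}
\]
for $\Lambda\ge\Lambda_0$, and \eqref{Evar} gives $\E\widehat W_I^2\le\ee^{C\Lambda}$. If $t>16$, then \eqref{gate} and \eqref{Emean} for $l\ge1$ give
\[
|W_I|+\pi_BK(v_j)\le Ct^{-149\Lambda}\le\Lambda^{-1}(2t\Lambda)^{-s'},
\]
and \eqref{gate} and \eqref{Evar} give $\E\widehat W_I^2\le\ee^{C\Lambda}t^{-48\Lambda}$. In both cases the last inequality of \eqref{al} completes the proof.
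\end{proof}

Summing over all leaves of all blocks, define a deterministic signed measure on $M$ by
\[
\mu_x(G)=\frac1{Nh^d}\sum_IW_I\,\frac nk\sum_{j\in I\text{ of class}<k}G(q_j).
\]

\begin{lemma}\label{Lmoment}
For every center $x$,
\begin{equation}\label{local}
\int\br{(q-x)/h}^s\,d|\mu_x|(q)\le C,\qquad\text{and}\qquad \mu_x(1)\ge2c_1\ \text{ if }\dist(x,M)\le h/2 .
\end{equation}
With probability at least $1-N^{-2}$,
\begin{equation}\label{event}
|\hat\mu_x(G_\alpha)-\mu_x(G_\alpha)|\le Ch^s\qquad\text{for all centers $x$ and all $|\alpha|\le k$.}
\end{equation}
\end{lemma}

\begin{proof}
Since $h\ge2L\eta$, Assumption \ref{A2} and a decomposition into dyadic shells give
\begin{equation}\label{shell}
\sum_j\br{v_j}^{-d-1}\le CNh^d .
\end{equation}
On a leaf, $\br{v_j}$ varies by a factor of at most $2$, because $2^{-\epsilon J}\Lambda\le1$ for $\Lambda\ge\Lambda_0$. The leaf $I$ contributes the mass $W_I|I|/(Nh^d)$, and $|W_I|\le C\br{v_j}^{-s'}$ by Lemma \ref{Lweight}. With \eqref{shell} this proves the first part of \eqref{local}. If $\dist(x,M)\le h/2$, then at least $L^{-1}N(h/2)^d$ indices have $|v_j|\le1$. Lemma \ref{Lweight} then gives $\mu_x(1)\ge4c_1-C/\Lambda\ge2c_1$.

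Let $G$ be one of the $G_\alpha$. We claim that
\begin{equation}\label{Z}
\Big|\E Z_j(G)-\frac1k\sum_{i<k}G(q_{j^{(i)}})\Big|\le C\vartheta,\qquad \operatorname{Var}Z_j(G)\le C\sigma^2 .
\end{equation}
In model (G), averaging over the noise acts on polynomials as $\ee^{\sigma^2\Delta/2}$, so there is no bias. The variance bound follows by expanding in powers of the noise. In model (V), independence and affinity in each argument give $\E Z_j(G)=\mathbf G(q_{j^{(0)}},\dots,q_{j^{(k-1)}})$. This quantity and the average in \eqref{Z} both equal
\[
G(q_j)+\frac1k\sum_{i<k}\nabla G(q_j)\cdot(q_{j^{(i)}}-q_j)+O(\eta^2).
\]
Moreover $Z_j(G)-\E Z_j(G)$ is a linear combination, with bounded coefficients, of products of coordinates of distinct noise vectors. This proves \eqref{Z} using only second moments.

The $Z_j(G)$ in a block are independent of each other and of its weights. Hence
\begin{equation}\label{meanX}
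\Big|\frac1{Nh^d}\sum_B\E X_B(G)-\mu_x(G)\Big|\le C\vartheta\le Ch^s .
\end{equation}
Also $|\E Z_j(G)|\le Ch\br{v_j}$, and $|I|h^2\le C\sigma^2$ by \eqref{sizes}. For any $i\in I$ it follows that
\[
\E\Big(n\sum_{j\in I\text{ of class }0}Z_j(G)\Big)^2\le C|I|^2h^2\br{v_i}^2+Cn|I|\sigma^2\le Cn\sigma^2|I|\br{v_i}^2 .
\]
Apply the Cauchy--Schwarz inequality to the $2^{rJ}$ leaves of each block, and use Lemma \ref{Lweight}, \eqref{shell} and \eqref{tuning}. We obtain
\[
\sum_B\E X_B(G)^2\le\ee^{C_1\Lambda}\sigma^2Nh^d\le T^2\log N ,
\]
where the first inequality defines $C_1$.

Clipping changes the sum of the means by at most $T^{-1}\sum_B\E X_B(G)^2\le T\log N$. In a family of disjoint blocks the clipped variables are independent and bounded by $T$. By Bernstein's inequality, their sum is within $CT\log N=CNh^{s+d}$ of its mean, except with probability $N^{-D-3}$. There are at most $N^D$ centers, so a union bound and \eqref{meanX} prove \eqref{event}.
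\end{proof}

\begin{theorem}\label{Tupper}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{range} hold, with noise (G) or (V). The constants in Algorithm \ref{alg} and a constant $C_4$ can be chosen so that, for every $h$ satisfying \eqref{hrange},
\[
\mathbb P\big(d_H(\widehat M_h,M)\le C_4h^s\big)\ge1-N^{-2}.
\]
\end{theorem}

\begin{proof}
We work on the event \eqref{event}. Constants $C$ do not depend on $R$, while $C_R$ may. Since $G_0=h$, we have $|\hat\mu_x(1)-\mu_x(1)|\le Ch^{s-1}\le c_1/2$. By \eqref{local}, every center within $h/2$ of $M$ is accepted, and every accepted center is within $C_2h$ of $M$ for some $C_2\ge1$. Let $R\ge4C_2$.

\emph{The plane.} Let $z$ be accepted, and let $p$ be a nearest point of $M$. For $x\in\mathcal A_z$, Assumption \ref{A1} gives $\dist(x-z,T_pM)\le2C_2h+CH^2\le3C_2h$. By minimality, $\dist(x-z,U_z)\le3C_2h$ as well. Let $\be\in T_pM$ be a unit vector. There is an accepted center $x$ within $h/2$ of $p+H\be+g_p(H\be)$. It satisfies $|x-z-H\be|\le2C_2h$ and so belongs to $\mathcal A_z$. Hence $\dist(\be,U_z)\le5C_2/R$.

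For large $R$, the inverse function theorem now shows that $M$ coincides in $B(z,c)$ with a graph $v=f(u)$ over $U_z$. Here $f$ has Lipschitz constant at most $1/2$ and $\|f\|_{C^s}\le C_3$, with $c$ and $C_3$ independent of $R$. Since $p$ lies on the graph, $|f(0)|\le2C_2h\le H/2$.

\emph{The residuals.} The Taylor polynomial $P_0$ of $f$ at $0$, of degree $k$, belongs to $\mathcal P_z$. We have $|G_{P_0}(q)|\le C|q-z|^s$ for all $q\in M$, by Taylor's theorem inside $B(z,c)$ and by boundedness outside. Thus \eqref{local} gives $|\mu_x(G_{P_0})|\le C_Rh^s$ for $x\in\mathcal A_z$.

For $P\in\mathcal P_z$ and $x\in\mathcal A_z$ we have $|G_P(x)|\le CRh$. The coefficients of $G_P$ in the basis $(G_\alpha)$ at $x$ are therefore at most $CR$, and \eqref{event} gives $|\hat\mu_x(G_P)-\mu_x(G_P)|\le C_Rh^s$. Put $Q=\widehat P_z-P_0$, regarded as a function of $q$ through $u$. The minimality in \eqref{patch} yields
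\begin{equation}\label{Qsmall}
|\mu_x(Q)|\le C_Rh^s\qquad(x\in\mathcal A_z).
\end{equation}

\emph{Stability.} Let $\|Q\|=\max_{|u|\le H}|Q(u)|$ be attained at $u_*$. The point $z+u_*+f(u_*)$ of $M$ is within $2H$ of $z$, so some $x\in\mathcal A_z$ is within $h/2$ of it. By the equivalence of norms on polynomials, every $q=z+u+v$ satisfies
\[
|Q(u)-Q(u_*)|\le C\|Q\|\sum_{i=1}^k\Big(\frac{|u-u_*|}{H}\Big)^i\le\frac CR\,\|Q\|\,\br{(q-x)/h}^k .
\]
By \eqref{local}, $|\mu_x(Q)|\ge(2c_1-C/R)\|Q\|$. Fix $R$ so large that $C/R\le c_1$. Then \eqref{Qsmall} gives $\|Q\|\le Ch^s$, and hence $|\widehat P_z-f|\le Ch^s$ on $\{|u|\le H\}$.

Every patch is therefore within $Ch^s$ of $M$. Conversely, every point of $M$ is within $h/2$ of an accepted center $z$. It lies on the corresponding graph with $|u|\le H$, and so it is within $Ch^s$ of that patch.
\end{proof}

\section{Optimality of the rate}

The letters $b$, $n$, $f$ and $u$ have new meanings in this section.

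\subsection{Sampling patterns on a torus}

Let $\T^d=\R^d/\Z^d$ and $100\eta\le w\le1/100$. Put $b=(w/\eta)^{1/\beta}$, $m_0=\eta^{-1/\beta}$ and $m_1=\lfloor1/\eta\rfloor$. Then $1/m_0\le w/b\le\eta$. Consider the zigzag with drift
\[
\tau(t)=t/m_0+20w\,\dist(t/b,2\Z).
\]
On each \emph{leg} $[ib,(i+1)b]$ it is linear, with a slope of modulus between $19w/b$ and $21w/b$. Define $u_j\in\T^d$ by
\[
u_j=\begin{cases}(\tau(j_1),\dots,\tau(j_d))&\text{if }r=d,\\[1mm]
\Big(\tau(j),\ \dfrac{\lfloor j/m_0\rfloor}{m_1},\ \dots,\ \dfrac{\lfloor j/(m_0m_1^{d-2})\rfloor}{m_1}\Big)&\text{if }r=1<d.\end{cases}
\]
A real array $(\phi_j)$ is \emph{admissible} if $|\phi_j|\le w$ and $|\phi_i-\phi_j|\le11w|i-j|/b$.

\begin{lemma}\label{Ldesign}
Let $\Phi:\T^d\to\R^D$ be bi-Lipschitz, let $\phi$ be admissible, and let $|\iota_j|\le\eta$. The points $q_j=\Phi(u_j+(\phi_j+\iota_j)\be_1)$ satisfy Assumption \ref{A2} on $\Phi(\T^d)$ if $L$ is large in terms of $d$ and the bi-Lipschitz constant.
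\end{lemma}

\begin{proof}
It suffices to argue on the torus. Two points with $|i-j|=t\ge1$ are at distance at most
\[
C\big(w\min\{1,t/b\}+\min\{1,t/m_0\}+\eta\big)\le C\eta t^\beta .
\]

For the counting condition we may take $\iota=0$, since $\iota$ changes radii by at most $\eta$. Fix $j_2,\dots,j_r$, and extend $\phi$ in the first variable by linear interpolation and by constants outside the array. On each leg, $\tau+\phi$ is monotone, with speed between $8w/b$ and $32w/b$.

Consider a window $[im_0,(i+1)m_0)$ and an arc $[z-\rho,z+\rho]$ with $40\eta\le\rho\le w$. A leg crosses the whole arc if $t/m_0\in[z-17w,z-3w]$ modulo $1$ throughout the leg. A leg can meet the arc only where $t/m_0\in[z-22w,z+2w]$ modulo $1$. Since $wm_0\ge b$, at least $10wm_0/b$ legs cross the arc within the window, and at most $28wm_0/b$ meet it. A crossing leg contributes $\asymp\rho b/w$ integers, and no leg contributes more than this order. The window therefore has $\asymp\rho m_0$ points in the arc. Longer arcs are handled by subdivision.

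If $r=d$, then $m\ge m_0$ by \eqref{range}. We apply the count with $\phi=0$ to the coordinates $2,\dots,d$, and then apply it to the first coordinate in each row. This gives $\asymp N\rho^d$ points in every cube of radius $\rho\in[40\eta,1/2]$. If $r=1<d$, the last $d-1$ coordinates are constant on each window and run cyclically through the lattice $(m_1^{-1}\Z/\Z)^{d-1}$. By \eqref{range} there are at least $m_1^{d-1}$ complete windows, and the same count follows.
\end{proof}

\subsection{The lower bound for arbitrary methods}

\begin{theorem}\label{Tlower}
Under \eqref{range}, $\mathcal R\ge c\,(h_*^s+\vartheta)$ in each of the models (G) and (V).
\end{theorem}

\begin{proof}
Fix a smooth embedding $\Phi_0:\T^d\to\R^{d+1}\subset\R^D$ with $\Phi_0(u)=(u,0)$ near a closed cube $\Omega\subset[1/4,3/4]^d$. It is obtained by flattening an embedded torus near one point, reparametrizing and applying a rigid motion. Steps 1--4 concern model (G), which is contained in model (V).

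\emph{Step 1: reduction to independent signs.} Let $100\eta\le w\le h_{\max}$. Choose $S\ge cw^{-d}\ge cN^{\epsilon'}$ disjoint \emph{cells} $z_i+[-4w,4w]^d$ in $\Omega$. Let $g$ be supported in $[-w,w]^d$, with $g(0)=a>0$, with $\|g\|_{C^1}\to0$, and with $\|g\|_{C^s}$ bounded in terms of $d$ and $s$. For $\xi\in\{-1,1\}^S$ put
\[
\Phi_\xi(u)=\Phi_0(u)+\sum_i\xi_i\,g(u-z_i)\,\be_{d+1}.
\]
The manifolds $\Phi_\xi(\T^d)$ satisfy Assumption \ref{A1}. Any two are at Hausdorff distance at least $a$, because over some $z_i$ they are graphs of small slope whose heights differ by $2a$.

Draw $\xi$ uniformly, draw an admissible $\phi$ independently, and put $q_j=\Phi_\xi(u_j+\phi_j\be_1)$. In both constructions below, the observations belonging to different cells are independent, those of cell $i$ have a law $P_{i,\xi_i}$, and the others carry no information. Suppose that
\begin{equation}\label{aff}
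\int\sqrt{dP_{i,+}\,dP_{i,-}}\ge N^{-\epsilon'/4}\qquad\text{for all }i .
\end{equation}
Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ \cite[Lemma 2.3]{Tsy} shows that the Bayes rule misjudges each sign with probability at least $\frac14N^{-\epsilon'/2}$. By independence, no rule recovers all of $\xi$ with probability above $(1-\frac14N^{-\epsilon'/2})^S\le1/2$. An estimate with error below $a/2$ determines $\xi$. Thus \eqref{aff} implies $\mathcal R\ge a/4$.

\emph{Step 2: the regression term.} If $h_0<100\eta$, the second term of $h_*$ dominates by \eqref{basic}, and this step is not needed. Otherwise take $w=h_0$, $\phi=0$ and $g(u)=c'h_0^sg_0(u/h_0)$, where $g_0$ is a fixed smooth bump with $g_0(0)=1$. A cell contains at most $CNh_0^d$ points, so its affinity is
\[
\exp\Big(-\sum_j\frac{g(u_j-z_i)^2}{2\sigma^2}\Big)\ge\exp(-Cc'^2\log N).
\]
For small $c'$ this gives \eqref{aff}, and $\mathcal R\ge ch_0^s$.

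\emph{Step 3: a wave with hidden phase.} Let $A_0\ge s+2$ be a large constant, and put
\[
n=\lceil A_0\log(\ee+\delta/h_0)\rceil,\quad w=\delta n^{\frac{\beta}{2\beta+r}},\quad t_0=\lceil2/\epsilon\rceil,\quad \ell=\frac{w}{\ee\,(4t_0+4+2^d)\,n},\quad a=\ell^s .
\]
Then $100\eta\le w\le h_{\max}$, $w^2b^r=n\sigma^2$ and $\ell\asymp\delta n^{-\gamma}$.

Let $\pi$ be the density of a sum of $2n$ independent uniform variables on $[-w/(4n),w/(4n)]$. It is a B-spline supported in $[-w/2,w/2]$. Put $F=\mathbf 1_{[-w/2,w/2]}*\pi$, so that $0\le F\le1=F(0)$. Placing each derivative on a different convolution factor gives
\begin{equation}\label{deriv}
\|F^{(i)}\|_\infty\le\|\pi^{(i)}\|_1\le(4n/w)^i\qquad(0\le i\le n).
\end{equation}
Since $4n/w\le1/\ell$, the function $g(u)=a\cos(u_1/\ell)\prod_{i=1}^dF(u_i)$ meets the requirements of Step 1.

Fix a cell, with center $z$. For $i\le r$, consider the connected components of the set of real $t$ for which $\tau(t)$ is within $4w$ of the $i$th coordinate of $z$, modulo $1$. A component contains at most one turning point of $\tau$, so its length is at most $b$. A \emph{visit} is the set of indices $j$ that lie in a given product of such components and have $u_j$ in the cell. A visit has at most $(2b)^r$ indices, and all visits to the cell together have at most $CNw^d$.

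For each visit $\mathcal V$ to each cell, draw an independent $\theta$ with density $\pi$ and put
\[
\phi_j=\theta\psi_j,\qquad \psi_j=\min\{1,(3-|u_j-z|_\infty/w)_+\}\qquad(j\in\mathcal V).
\]
Put $\phi_j=0$ outside the cells. If $\psi_j\ne0$, every neighbor $i$ of $j$ satisfies $|u_i-u_j|_\infty\le21w/b<w$ and belongs to the same visit. For $r=1<d$ we use here that the last coordinates of $u_j$ change only when $\tau(j)$ is near an integer, which is far from $\Omega$. Hence $\phi$ is admissible. Moreover
\begin{equation}\label{rigid}
g(u_j-z+\phi_j\be_1)=g(u_j-z+\theta\be_1)\qquad(j\in\mathcal V),
\end{equation}
because both sides vanish when $\psi_j\ne1$. Given $\xi$, different visits are independent.

\emph{Step 4: the information in one visit.} Only the first and the $(d+1)$st coordinates of the observations depend on $\theta$ or on the sign. Given $\theta$, the vector $X$ of first coordinates is Gaussian, and its mean moves along $\theta(\psi_j)_{j\in\mathcal V}$. Let $p_\theta$ be its density. The $i$th Hermite polynomial has Gaussian mean square $i!$, so
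\begin{equation}\label{pderiv}
\int|\partial_\theta^ip_\theta(X)|\,dX\le\big(\sqrt{n(2b)^r}/\sigma\big)^i\le(2^dn/w)^i\qquad(0\le i\le n).
\end{equation}
By \eqref{rigid}, the $(d+1)$st coordinates divided by $\sigma$ form a vector $Y=\pm f(\theta)+\zeta$. Here $\zeta$ is standard Gaussian, $f_j(\theta)=g(u_j-z+\theta\be_1)/\sigma$, and
\[
|f(\theta)|^2\le\lambda_{\mathcal V}:=|\mathcal V|a^2/\sigma^2\le2^rn\ell^{2s}/w^2\le\ell^2\le N^{-\epsilon/2}.
\]

Let $P_0$ be the law under which $X$ has its marginal distribution and $Y$ is an independent standard Gaussian vector. The two laws of $(X,Y)$ have the $P_0$-densities
\[
\mathcal L_\pm=\int\exp\big(\pm f(\theta)\cdot Y-|f(\theta)|^2/2\big)\,\pi(d\theta\mid X),
\]
where $\pi(\cdot\mid X)$ is the conditional law of $\theta$. They satisfy $\mathcal L_++\mathcal L_-\ge2\ee^{-\lambda_{\mathcal V}/2}\ge1$. Let $\theta,\theta'$ be independent draws from $\pi(\cdot\mid X)$. Integrating over $Y$ gives
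\begin{equation}\label{sinh}
H_{\mathcal V}^2:=\int(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-})^2dP_0\le\int(\mathcal L_+-\mathcal L_-)^2dP_0=4\,\E\sinh\big(f(\theta)\cdot f(\theta')\big).
\end{equation}

Only odd powers occur in the last expression. Let $t\le t_0$ be odd, and let $\Pi(\theta)$ be a product of $t$ of the functions $f_j(\theta)$. A product of $t$ cosines of frequency $1/\ell$ is an average of complex exponentials whose frequencies are odd multiples of $1/\ell$. None of these frequencies is smaller than $1/\ell$ in modulus. Integrate by parts $n$ times in $\theta$, and apply Leibniz' rule with \eqref{deriv} and \eqref{pderiv}. This gives
\begin{align*}
\E\big|\E[\Pi(\theta)\mid X]\big|&=\int\Big|\int\Pi(\theta)\pi(\theta)p_\theta(X)\,d\theta\Big|\,dX\\
&\le\Big(\frac a\sigma\Big)^t\Big(\frac{\ell\,(4t+4+2^d)\,n}{w}\Big)^n\le\Big(\frac a\sigma\Big)^t\ee^{-n}.
\end{align*}
Since $|\Pi|\le(a/\sigma)^t$, summing over the $|\mathcal V|^t$ ordered products yields
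\[
\E\big(f(\theta)\cdot f(\theta')\big)^t=\sum_\Pi\E\big(\E[\Pi(\theta)\mid X]\big)^2\le\lambda_{\mathcal V}^t\,\ee^{-n}.
\]
For $t>t_0$ we use the trivial bound $\lambda_{\mathcal V}^t$ and $\lambda_{\mathcal V}^{t_0}\le1/N$. Then \eqref{sinh} gives $H_{\mathcal V}^2\le8\lambda_{\mathcal V}(\ee^{-n}+1/N)$.

We now sum over the visits to one cell. Using $w\le n\delta$ and $\ell\le\delta$, we get
\[
\sum_{\mathcal V}H_{\mathcal V}^2\le C\ee^{-n}\,\frac{Nw^d\ell^{2s}}{\sigma^2}+1\le Cn^d\ee^{-n}(\delta/h_0)^{2s+d}\log N+1\le\frac{\epsilon'}4\log N
\]
if $A_0$ is large. The affinity of the cell is $\prod_{\mathcal V}(1-H_{\mathcal V}^2/2)\ge\exp(-\sum_{\mathcal V}H_{\mathcal V}^2)$, so \eqref{aff} holds. Hence $\mathcal R\ge\ell^s/4$. Together with Step 2, this proves $\mathcal R\ge ch_*^s$.

\emph{Step 5: unknown noise.} Take $w=100\eta$ and $\phi=0$. Let the $\iota_j$ be independent and uniform on $\{-\eta,\eta\}$, and put $y_j=\Phi_0(u_j+\iota_j\be_1)$. Conditionally on $\iota$, these are noiseless data from $M_0=\Phi_0(\T^d)$. Unconditionally, they are the points $\Phi_1(u_j)$ of $M_1=\Phi_1(\T^d)$, where
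\[
\Phi_1(u)=\tfrac12\big(\Phi_0(u+\eta\be_1)+\Phi_0(u-\eta\be_1)\big),
\]
with independent centered noise bounded by $C\eta\le\sigma$. Both descriptions are allowed in model (V), by Lemma \ref{Ldesign} and because $\Phi_1\to\Phi_0$ smoothly. The parallelogram law gives $\max|\Phi_1|^2\le\max|\Phi_0|^2-c\eta^2$, so $d_H(M_0,M_1)\ge c\eta^2$. The triangle inequality now gives $\mathcal R\ge c\eta^2/2$.
\end{proof}

\subsection{The lower bound for linear fits}

Regularized RPIA converges in expectation to a Tikhonov solution \cite{CZZ}. If the parameter values, knots and penalty are fixed in advance, each point of that solution has the form $\sum_j\alpha_jy_j$ with deterministic real weights. The following bound applies to every such point.

\begin{theorem}\label{Tlinear}
Let $d\in\{1,2\}$ and $D=d+1$, and let \eqref{range} hold with noise (G). For any deterministic real weights $(\alpha_j)$,
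\[
\mathcal E:=\sup\ \E\dist\Big(\sum_j\alpha_jy_j,\ M\Big)\ge c\,(\sigma^{2\beta}\eta^r)^{2/(4\beta+r)},
\]
where the supremum is over all $M$ and $(q_j)$ satisfying Assumptions \ref{A1} and \ref{A2}.
\end{theorem}

\begin{proof}
Take $w=(\sigma^{2\beta}\eta^r)^{1/(4\beta+r)}$, so that $w^2=\sigma b^{-r/2}$. Identify $\R^2$ with $\mathbb C$. For $d=1$ let $\Phi(u)=\ee^{2\pi\ii u}$. For $d=2$ let
\[
\Phi(u)=\big((2+\cos2\pi(u_2+t))\,\ee^{2\pi\ii u_1},\ \sin2\pi(u_2+t)\big),
\]
with $t$ chosen so that the last coordinate of $\sum_j\alpha_j\Phi(u_j)$ vanishes. Put $M=\Phi(\T^d)$ and $q_j=\Phi(u_j+\phi_j\be_1)$ with $\phi$ admissible. Then $\sum_j\alpha_jq_j$ is a complex number $S(\phi)=\sum_j\alpha_j'\ee^{2\pi\ii\phi_j}$ with $|\alpha_j'|\le3|\alpha_j|$. Its distance from $M$ is at least $\dist(|S(\phi)|,\{1,3\})$.

The noise $\sum_j\alpha_je_j$ is isotropic Gaussian with standard deviation $\sigma'=\sigma(\sum_j\alpha_j^2)^{1/2}$. For $\lambda\le1$, the $\lambda\sigma'$-neighborhood of $M$ fills at most a fraction $C\lambda$ of any cube of side $\sigma'$. It is therefore hit with probability at most $C\lambda$, and $\mathcal E\ge c\sigma'$. If $9(5b)^r\sum_j\alpha_j^2>1/4$, this proves the theorem. Assume the opposite, and assume also that $\mathcal E$ is below a small constant.

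For every admissible $\phi$, the number $|S(\phi)|$ is within $\mathcal E+C\sigma'\le C\mathcal E$ of $\{1,3\}$. The admissible set is convex, so by continuity it is always the same element of $\{1,3\}$. Thus
\begin{equation}\label{Sphi}
|S(0)|\ge3/4,\qquad |S(\phi)|^2\ge|S(0)|^2-C\mathcal E .
\end{equation}
Let $\mathcal S\subset\Z^r$ contain each point independently with probability $b^{-r}$, and put
\[
\phi_j=(w/b)\min\{b,\dist(j,\mathcal S)\}.
\]
This array is admissible and stationary, and $\phi_i,\phi_j$ are independent when $|i-j|>2b$. Each of the events $\phi_j\le w/2$ and $\phi_j=w$ has probability at least $c$. Hence $v:=1-|\E\ee^{2\pi\ii\phi_j}|^2\ge cw^2$, and
\[
\E|S(\phi)|^2\le(1-v)|S(0)|^2+9(5b)^rv\sum_j\alpha_j^2\le|S(0)|^2-v/4 .
\]
Comparison with \eqref{Sphi} gives $\mathcal E\ge cw^2$.
\end{proof}

\begin{remark}
For a grid with $\beta=1$, this proof needs no zigzag. Take $u_j=j/m$, draw $\mathcal S$ in $(\Z/m\Z)^d$ and replace $\phi$ by $\phi/2$. The bound then holds for bi-Lipschitz parametrizations of a circle or of a torus of revolution.
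\end{remark}

\section{An algorithm without prior information on the parametrization}

For a given $h$, Algorithm \ref{alg} uses neither $\beta$ nor $\eta$. It remains to choose $h$ from the data. Let $\mathcal H$ be the set of numbers $2^{-i}h_{\max}$, $i\ge0$, that are at least $C_*h_0$. Define
\begin{equation}\label{lepski}
\hat h=\min\big\{h\in\mathcal H:\ d_H(\widehat M_h,\widehat M_{h'})\le2C_4(h')^s\text{ for all }h'\in\mathcal H\text{ with }h'\ge h\big\}.
\end{equation}

\begin{theorem}\label{Tmain}
Consider the model \eqref{model} under Assumptions \ref{A1} and \ref{A2}, with $L$ sufficiently large and $0<\sigma\le L$ fixed. For $N\ge N_0$, uniformly over the range \eqref{range},
\[
\mathcal R\asymp h_*^s\quad\text{in model (G)},\qquad\qquad \mathcal R\asymp h_*^s+\eta^2\quad\text{in model (V)},
\]
with $h_*$ as in \eqref{scales}. In each model the upper bound is attained by $\widehat M_{\hat h}$, which depends only on the data and on $d,s,L,\epsilon,\sigma$.
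\end{theorem}

\begin{proof}
The lower bounds are Theorem \ref{Tlower}. By \eqref{basic}, $h^\dagger\le h_{\max}$. Let $h^\circ$ be the least element of $\mathcal H$ with $h^\circ\ge h^\dagger$, so that $h^\circ\le2h^\dagger$. By Theorem \ref{Tupper}, with probability at least $1-1/N$ we have $d_H(\widehat M_h,M)\le C_4h^s$ for all $h\in\mathcal H$ with $h\ge h^\circ$. On this event $h^\circ$ passes the comparisons in \eqref{lepski}. Hence $\hat h\le h^\circ$, and
\[
d_H(\widehat M_{\hat h},M)\le d_H(\widehat M_{\hat h},\widehat M_{h^\circ})+C_4(h^\circ)^s\le3C_4(h^\circ)^s\le C(h_*^s+\vartheta).
\]
All the sets $\widehat M_h$ lie in a fixed ball, so the complementary event contributes at most $C/N\le Ch_0^s$ to the expected error.
\end{proof}

\section{Examples}

We suppress the dependence on $\sigma$. For a grid with fixed $\beta\in(0,1]$, we may take any $\epsilon<\beta/d$, and $\delta\asymp N^{-\beta/(2\beta+d)}$. In model (G), Theorem \ref{Tmain} gives
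\[
\mathcal R\asymp\begin{cases}(\log N/N)^{\frac{s}{2s+d}}&\text{if }\beta\ge\dfrac{d}{2s+d-2},\\[3mm]
N^{-\frac{s\beta}{2\beta+d}}\,(\log N)^{-\frac{s(\beta+d)}{2\beta+d}}&\text{if }\beta<\dfrac{d}{2s+d-2}.\end{cases}
\]
In model (V) the term $N^{-2\beta/d}$ is added. The regression rate then holds exactly when
\begin{equation}\label{thresholdV}
\beta\ge\max\Big\{\frac{d}{2s+d-2},\ \frac{sd}{4s+2d}\Big\}.
\end{equation}
For $d\le2$ and $D=d+1$, linear fits have error at least $cN^{-2\beta/(4\beta+d)}$. This exponent is smaller than each of $s/(2s+d)$, $s\beta/(2\beta+d)$ and $2\beta/d$, except that it equals the first when $(s,\beta)=(2,1)$.

\subsection{The case of curves}

Take $d=1$ and $s=4$, the smoothness that cubic pieces can exploit. The rate $(\log N/N)^{4/9}$ is attained exactly when $\beta\ge1/7$ in model (G), and exactly when $\beta\ge2/9$ in model (V). A fixed linear fit of a plane curve is limited to $N^{-2/5}$ even when $\beta=1$.

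\subsection{The case of surfaces}

Take $d=2$ and $s=4$. On a grid, the rate $(\log N/N)^{2/5}$ is attained exactly when $\beta\ge1/4$ in model (G), and exactly when $\beta\ge2/5$ in model (V). A fixed linear fit in $\R^3$ is limited to $N^{-1/3}$ even when $\beta=1$. By \eqref{thresholdV}, the exponent $\beta=1/2$ suffices for every $s\ge2$, and no smaller exponent does.

For a scan with steps $\eta=N^{-a}$, $0<a\le1/2$, and any $s\ge2$, model (G) gives the regression rate exactly when $a\ge3/(2s+2)$. Otherwise the rate is $N^{-as/3}(\log N)^{-2s/3}$. A surface scanned line by line with $a=1/2$ is thus recovered at the regression rate in both noise models, with no alignment between neighboring lines. For the same class of scans in $\R^3$, fixed linear fits are limited to $N^{-1/5}$.

\section{Concluding remarks}

We have determined, up to constants, how accurately a closed curve or surface can be recovered from evenly spread, indexed, noisy points without parameter values. Three effects limit the accuracy: the sample size, the roughness of the parametrization, and, for unknown noise, the confusion between noise and jitter along the surface. For Lipschitz grids on curves and surfaces only the first effect remains, but for $s>2$ the fixed linear fits of Theorem \ref{Tlinear} cannot reach it.

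The results have several limits. The manifold has no boundary or self-intersections, and its smoothness class and the noise level (in model (V), a bound for it) are given. The output is a union of patches that are not joined smoothly. The constants are large, and we have made no numerical experiments. The least favorable parametrizations in Theorem \ref{Tlower} fold back on themselves, so one-to-one parametrizations may allow lower thresholds. Finally, Theorem \ref{Tlinear} does not cover parameters or penalties chosen from the data. We do not know whether some form of parameter correction, combined with regularized RPIA, attains the rates of Theorem \ref{Tmain}.

\end{document}
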